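# Exact trust regions near non-isolated minima: the shape of the solution set decides convergence and rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a non-singular minimum, the trust-region method with an exact subproblem solver becomes Newton's method and converges quadratically. Near non-isolated minima that satisfy the Polyak–Łojasiewicz (PŁ) condition, it has lacked a local convergence theory, although cruder solvers have one. We develop such a theory in terms of the extrinsic geometry of the manifold of minimizers. First, bounded iterates that approach this manifold always do so at least linearly. Second, they converge to a single point if the manifold is analytic and does not carry arbitrarily long chains of certain tangent chords. We show that this holds generically. It cannot simply be dropped: on a globally PŁ polynomial, bounded iterates oscillate forever. Third, if the manifold is saddle-shaped, as is typical with over-parameterization, then convergence is linear and *no faster*, from every nearby starting point. On such problems, solving the subproblem exactly yields provably slower convergence than truncating conjugate gradients.

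## 1 Introduction

We study the classical trust-region method (TR) for the problem

$$\min_{x\in\mathbb R^n} f(x).$$

Given an iterate $x_k$ and a radius $\Delta_k\in(0,\bar\Delta]$, TR computes a step $s_k$ from the subproblem

$$\min_{\|s\|\le\Delta_k}\ q_k(s)=f(x_k)+\langle\nabla f(x_k),s\rangle+\tfrac12\langle s,\nabla^2f(x_k)s\rangle. \tag{TRS}$$

Let $\pi_k=q_k(0)-q_k(s_k)$ be the predicted decrease, and let $\rho_k=(f(x_k)-f(x_k+s_k))/\pi_k$. For a fixed $\rho'\in(0,\frac14)$, the updates are [NW06, Ch. 4]

$$x_{k+1}=\begin{cases}x_k+s_k&\text{if }\rho_k>\rho'\ \text{(accepted)},\\ x_k&\text{otherwise},\end{cases}\qquad
\Delta_{k+1}=\begin{cases}\Delta_k/4&\text{if }\rho_k<\frac14,\\ \min(2\Delta_k,\bar\Delta)&\text{if }\rho_k>\frac34\text{ and }\|s_k\|=\Delta_k,\\ \Delta_k&\text{otherwise}.\end{cases}$$

The solver is *exact* if $s_k$ is any global solution of (TRS). It is *nearly exact* if $s_k$ is feasible and $\pi_k$ is at least a fixed fraction $\kappa\in(0,1]$ of the optimal decrease. A *run* is a sequence generated in this way. If it lands on a global minimizer, it *terminates*, and we keep it constant from then on.

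Our interest is in minimizers that form a continuum. The following assumption is in force throughout.

**A1.** *The function $f$ is $\mathrm C^\infty$, its minimum value is $0$, and each point of $\mathcal S=f^{-1}(0)$ has a neighborhood on which, for some $\mu>0$,*

$$f(x)\le\tfrac1{2\mu}\|\nabla f(x)\|^2. \tag{PŁ}$$

Rebjock and Boumal [RB23a, §2] proved that (PŁ) is equivalent to quadratic growth, and also to the Morse–Bott property: $\mathcal S$ is a smooth submanifold and $\ker\nabla^2f(z)=\mathrm T_z\mathcal S$ for $z\in\mathcal S$. They also showed that $\mathcal S$ is analytic when $f$ is. We take all components of $\mathcal S$ to have the same dimension $m$, with $1\le m<n$, and write $r=n-m$.

The same authors proved that TR converges linearly with Cauchy steps [RB23a] and superlinearly with truncated conjugate gradients [RB23b]. The exact solver resisted analysis. Close to $\mathcal S$, the Hessian can have tiny negative eigenvalues, and the solver answers them with steps of full length. They asked which guarantees might survive this [RB23a, §4.2, §5].

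The answer depends on how $\mathcal S$ bends inside $\mathbb R^n$. Let $\mathrm{II}$ be its second fundamental form. For a normal vector $u\in\mathrm N_z\mathcal S$, the *shape operator* $W_u$ is the symmetric map on $\mathrm T_z\mathcal S$ with $\langle a,W_ua\rangle=\langle u,\mathrm{II}(a,a)\rangle$.

**Definition 1.1.** The set $\mathcal S$ is *saddle-shaped* at $z$ if $W_u$ is indefinite for every non-zero $u\in\mathrm N_z\mathcal S$.

**Definition 1.2.** A *link* $z\to z'$ is a pair of distinct points of $\mathcal S$ such that $v=z'-z$ lies in $\mathrm T_z\mathcal S$ and, for some unit vector $u\in\mathrm N_z\mathcal S$,

$$W_u\preceq0\qquad\text{and}\qquad W_uv=0.$$

A *chain* is a sequence $z_0\to z_1\to\cdots$ of links, where points may recur. The *depth* of $\mathcal S$ is the supremum of the number of links in a chain.

For a plane curve, a link is a chord that is tangent at a point of zero curvature. A line has infinite depth.

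Finally, we say that TR *captures* at $\bar x\in\mathcal S$ if, for each neighborhood $\mathcal U$ of $\bar x$, all runs started close enough to $\bar x$ stay in $\mathcal U$ and converge to a point of $\mathcal S$, whatever $\Delta_0\le\bar\Delta$ is.

### 1.1 Contributions

Our findings can be summarized as follows.

> *Exact TR converges to a point for generic sets of minima, but not for all of them. At saddle-shaped sets it converges linearly and no faster.*

Each positive result comes with a converse, as listed in Table 1.

| Property of exact TR | Holds for all $f$ if | Fails for some $f$ and $\bar\Delta$ if |
|---|---|---|
| Distance to $\mathcal S$ decays linearly | always (Thm. 2.1) | never |
| Iterates converge | $\mathcal S$ is analytic, of finite depth (Thm. 3.1) | a bounded infinite chain does not converge (Cor. 4.2) |
| Capture at $\bar x$ | same, and no link starts at $\bar x$ (Thm. 3.1) | a link starts at $\bar x$ (Cor. 4.2) |
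| Convergence to $\bar x$ is never superlinear | $\mathcal S$ is saddle-shaped at $\bar x$ (Prop. 5.2) | it is not (Cor. 4.2) |

*Table 1. Here $f$ ranges over functions that satisfy A1 with a given set $\mathcal S$. The first two rows concern bounded runs that accumulate on $\mathcal S$. The last row concerns runs that do not terminate.*

- Theorem 3.1 proves convergence of the iterates without any bound of the step length in terms of the gradient, and without restriction on $\bar\Delta$. The proof builds a Lyapunov function on $\mathcal S$ itself.
- Theorem 3.2 shows that a generic $\mathcal S$ has depth at most $m$.
- Proposition 4.3 gives a globally PŁ polynomial with an open set of starting points from which the iterates are bounded and do not converge. Thus the Łojasiewicz theorem on single limit points is false for exact TR.
- Theorem 5.1 bounds the error from both sides at saddle-shaped minima. The rate lies between two constants that do not depend on $f$.
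- Proposition 5.4 treats strictly convex hypersurfaces, where the sign of one number separates quadratic from linear convergence.

### 1.2 The geometric conditions in applications

Let $f=\frac12\|R\|^2$, where $R\colon\mathbb R^n\to\mathbb R^r$ is smooth, has a zero, and has a surjective differential at its zeros. Then A1 holds. Differentiating $R=0$ twice along $\mathcal S$ gives

$$W_u=-\sum_i\beta_i\nabla^2R_i(z)\Big|_{\ker \mathrm DR(z)}\qquad\text{for }u=\mathrm DR(z)^\top\beta, \tag{1}$$

as quadratic forms. The simplest saddle-shaped example is $f(x)=\frac12(x_3-x_1x_2)^2$.

**Neural networks.** Let $R_i=\sum_{j=1}^M\alpha_j\sigma(\langle\omega_j,p_i\rangle)-y_i$, with unknowns $(\alpha_j,\omega_j)$. Suppose that the inputs $p_1,\dots,p_r$ are linearly independent, that $y\ne0$, that $\sigma'$ never vanishes (as for $\tanh$ or softplus), and that $M>r$. Zeros of $R$ exist, because the activations can take arbitrary values in an interval. At each zero some $\alpha_j$ is non-zero, so $\mathrm DR$ is surjective.

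For $\beta\ne0$, the matrix $\sum_i\beta_i\nabla^2R_i$ has one diagonal block per neuron. That block has a zero in position $(\alpha_j,\alpha_j)$, next to the non-zero vector $\sum_i\beta_i\sigma'(\langle\omega_j,p_i\rangle)p_i$, so it is indefinite. There are therefore at least $M$ eigenvalues of each sign, and the form remains indefinite in codimension $r<M$. Hence $\mathcal S$ is saddle-shaped at *every* global minimizer.

**Random curvature.** Fix $\mathrm DR(z)$ and draw the $\nabla^2R_i(z)$ independently from the Gaussian orthogonal ensemble. Let $D=m(m+1)/2$. For $r\le D$, the operators (1) fill a uniformly random $r$-dimensional space of symmetric matrices. By [ALMT14, Thm. I], this space meets the semidefinite cone only at zero with probability at least $1-\epsilon$, provided $r\le D/2-\sqrt{8D\log(4/\epsilon)}$. So minimizers are typically saddle-shaped once $m$ exceeds about $2\sqrt n$.

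**Symmetries.** If $\mathcal S$ is an orbit of a compact group of orthogonal matrices, it is analytic and lies on a sphere. A tangent line does not meet the sphere twice, so the depth is zero. By Theorem 3.1, TR captures at every minimizer.

### 1.3 Related work

**Trust regions.** Exact and nearly exact solvers are classical [MS83, SSB85, CGT00]. Their local theory assumes a non-singular Hessian at the limit.

**Non-isolated minima.** Fast rates under (PŁ) or an error bound are known for cubic regularization [NP06, YZS19, RB23a], truncated conjugate gradients [RB23b], a MINRES line-search method [ZLOM26], a rank-truncated Newton method [Z23], and a trust-region method with Gauss–Newton models [F06]. All of these take short steps near $\mathcal S$. The presence of negative eigenvalues near a curved $\mathcal S$ is discussed in [LZB22, W23].

The closest work is [RB23a, §4.2]. It exhibits long trial steps near a circle of minima, and notes that they can be made acceptable by changing $f$ at the trial point. Such a change creates values below the one on the circle. Under A1 this cannot happen, and Definition 1.2 describes the long steps that remain.

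**Convergence of iterates.** Absil, Mahony and Andrews [AMA05] proved convergence of TR for analytic functions under an extra condition on the steps, which Cauchy steps satisfy. See also [NR13]. These arguments pay for the length of a step with the decrease of $f$. That is not possible here, as Proposition 4.3 shows.

Our Lyapunov function is inspired by Nachbin's extension theorem for monotone functions on compact ordered spaces [N65]. Lemma 3.4 is a tame form of the Katětov–Tong insertion theorem, and a special case of the definable selection theorem in [AT19].

### 1.4 Notation and geometric preliminaries

Fix a closed ball $B$. We say that $x$ is *near* $\mathcal S$ if $x\in B$ and $0<f(x)\le\varepsilon$, with $\varepsilon$ small enough. By compactness, such points are close to $\mathcal S$.

Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on $f,B,\rho',\kappa,\bar\Delta$, but not on $x$ or $\Delta$. We choose them so that Lemma 1.3 also holds on the $\bar\Delta$-neighborhood of $B$, which contains the trial points.

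For $x$ near $\mathcal S$, let $z$ be its projection onto $\mathcal S$ and put

$$\xi=x-z,\quad d=\|\xi\|,\quad A=\nabla^2f(z),\quad w=A\xi,\quad u=\frac{w}{\|w\|},\quad g=\nabla f(x),\quad H=\nabla^2f(x).$$

The map $A$ vanishes on $\mathrm T_z\mathcal S$ and is uniformly positive definite on $\mathrm N_z\mathcal S$. We split steps as $s=a+b$, with $a$ tangent and $b$ normal at $z$. We write $H_{\mathrm{TT}}$ for the tangent block of $H$, and $\eta=\max(0,-\lambda_{\min}(H))$. An index $k$ refers to $x_k$, and $f_k=f(x_k)$.

**Lemma 1.3.** *Near $\mathcal S$ we have $f(x)=\frac12\langle\xi,w\rangle+O(d^3)\asymp d^2$, $\|w\|\asymp d$, and*

$$g=w+O(d^2),\qquad H=A+O(d),\qquad H_{\mathrm{TT}}=-W_w+O(d^2).$$

*In particular, $\eta\ge\lambda_{\max}(W_w)-Cd^2$.*

*Proof.* Take a curve in $\mathcal S$ through $z$ with velocity $a$. Differentiating $\nabla f=0$ twice along it gives $\mathrm D^3f(z)[a,a,\cdot]=-A\,\mathrm{II}(a,a)$. Hence $\mathrm D^3f(z)[a,a,\xi]=-\langle a,W_wa\rangle$. All claims now follow from Taylor expansions at $z$. ∎

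Recall also [NW06, Thm. 4.1] that a feasible $s$ solves (TRS) if and only if, for some $\lambda\ge0$,

$$(H+\lambda I)s=-g,\qquad H+\lambda I\succeq0,\qquad\lambda(\Delta-\|s\|)=0. \tag{2}$$

## 2 Linear convergence to the set of minima

This section needs no assumption on the shape of $\mathcal S$.

**Theorem 2.1.** *There is $\theta\in(0,1)$, depending only on $\kappa\rho'$, such that every bounded run of nearly exact TR with an accumulation point in $\mathcal S$ satisfies $\operatorname{dist}(x_k,\mathcal S)=O(\theta^k)$.*

We first examine a single iteration.

**Lemma 2.2.** *Near $\mathcal S$, a nearly exact step with radius $\Delta$ satisfies the following.*

1. *$\pi\ge\frac\kappa2\min(1,\Delta/d)\,f(x)$.*
2. *If $\|s\|\le d^{3/4}$, then $\rho>\frac34$.*
3. *$\pi\ge\frac\kappa2\eta\Delta^2$. Consequently, if the step is accepted, then $\eta\Delta^2\le Cd^2$.*

*Proof.* Let $t=\min(1,\Delta/d)$. The feasible step $-t\xi$ decreases the model by $(2t-t^2)f(x)+O(td^3)\ge\frac t2f(x)$. This gives the first claim.

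It follows that $\pi\ge c\,d\min(d,\|s\|)$. The model error is at most $C\|s\|^3$, so $|1-\rho|\le Cd^{1/4}$ when $\|s\|\le d^{3/4}$.

If $\eta>0$, a suitably signed eigenvector of length $\Delta$ decreases the model by at least $\frac12\eta\Delta^2$. Finally, acceptance implies $\rho'\pi<f(x)\le Cd^2$, because $f\ge0$. ∎

**Proposition 2.3.** *Fix $\Omega\ge1$, and let $\varepsilon$ be small enough. Consider a nearly exact run with $x_0$ near $\mathcal S$, up to and including its first iterate outside $B$, if any. There is an index $k_0$ such that*

$$\sum_{k<k_0}\|x_{k+1}-x_k\|\le C\sqrt{f_0},\qquad\text{and}\qquad\Delta_k\ge\Omega d_k,\quad d_k\le Cf_0^{1/3}\theta^{k-k_0}\quad\text{for }k\ge k_0.$$

*Here $\varepsilon$ and $C$ may depend on $\Omega$, while $\theta<1$ depends only on $\kappa\rho'$. If $\Delta_0\ge C\sqrt{f_0}$, then $k_0=0$.*

*Proof.* Choose $\Omega'$ with $\Omega d\le\Omega'\sqrt{f(x)}$ near $\mathcal S$. Shrink $\varepsilon$ so that also $4\Omega'\sqrt{f(x)}\le d^{3/4}$. Let $k_0$ be the first index with

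$$\Delta_k\ge\Omega'\sqrt{f_k}. \tag{3}$$

For $k<k_0$, Lemma 2.2 shows that the step is accepted, that the radius does not decrease, and that $f_k-f_{k+1}\ge c\sqrt{f_k}\,\Delta_k$. Therefore

$$\sqrt{f_k}-\sqrt{f_{k+1}}\ge c\Delta_k\ge c\Delta_0.$$

So this phase is finite, and its total length is at most $C\sqrt{f_0}$.

The values $f_k$ never increase, and the radius decreases only when $\Delta_k>d_k^{3/4}\ge4\Omega'\sqrt{f_k}$. Thus (3) holds for all $k\ge k_0$. For such $k$, an accepted step gives $f_{k+1}\le(1-\kappa\rho'/2)f_k$ and $\Delta_{k+1}\le2\Delta_k$. A rejected step divides the radius by $4$.

Pick $p\ge1$ with $(1-\kappa\rho'/2)^p\le\frac18$. Then every iteration divides $f_k^p\Delta_k$ by at least $4$. With (3), we obtain

$$f_k^{p+1/2}\le C\,4^{-(k-k_0)}f_0^p.$$

The claim follows with $\theta=4^{-1/(2p+1)}$, since $p/(2p+1)\ge\frac13$. ∎

To obtain Theorem 2.1, let $B$ contain the run. The values $f_k$ decrease to zero, so Proposition 2.3 applies from some iteration on.

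## 3 Convergence to a single point

Theorem 2.1 leaves the iterates free to travel along $\mathcal S$. The next two results show that they generically come to rest.

**Theorem 3.1.** *Suppose that $\mathcal S$ is real-analytic and has finite depth. Run TR with a nearly exact solver and any $\bar\Delta>0$.*

1. *Every bounded run with an accumulation point in $\mathcal S$ has finite length, and hence converges.*
2. *If no link starts at $\bar x\in\mathcal S$, then TR captures at $\bar x$.*

**Theorem 3.2.** *Let $R\colon\mathbb R^n\to\mathbb R^r$ be real-analytic, with $m=n-r\ge1$. For almost every polynomial map $P\colon\mathbb R^n\to\mathbb R^r$ of degree at most $3m+5$, zero is a regular value of $R+P$, and the analytic manifold $(R+P)^{-1}(0)$, if non-empty, has depth at most $m$.*

Theorem 3.1 then applies to $\frac12\|R+P\|^2$, and to every other function that satisfies A1 with the same minimizers.

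### 3.1 Accepted steps are approximate links

Let $z,z'\in\mathcal S$ and let $u$ be a unit normal at $z$. Split $v=z'-z$ at $z$ as $v_{\mathrm T}+v_{\mathrm N}$, and define

$$\Theta(z,u,z')=\|v_{\mathrm N}\|+|\langle v_{\mathrm T},W_uv_{\mathrm T}\rangle|+\|v\|^2\max\big(0,\lambda_{\max}(W_u)\big).$$

For a semidefinite $W_u$, the conditions $\langle v,W_uv\rangle=0$ and $W_uv=0$ are equivalent. So $\Theta$ vanishes exactly when $z'=z$, or when $z\to z'$ is a link with normal $u$.

**Lemma 3.3.** *Let $s$ be an accepted nearly exact step at a point $x$ near $\mathcal S$, and let $z'$ be the projection of $x+s$. Then $\|s-(z'-z)\|\le Cd$ and $\Theta(z,u,z')\le Cd$.*

*Proof.* Since $f(x+s)\le f(x)$, we have $\operatorname{dist}(x+s,\mathcal S)\le Cd$. This gives the first claim. Lemmas 1.3 and 2.2 give

$$\|s\|^2\max\big(0,\lambda_{\max}(W_w)\big)\le(\eta+Cd^2)\Delta^2\le Cd^2. \tag{4}$$

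The step does not increase the model, and $\|a\|\le\bar\Delta$. By Lemma 1.3,

$$0\ge\langle g,s\rangle+\tfrac12\langle s,Hs\rangle\ge c\|b\|^2-Cd\|b\|-Cd^2-\tfrac12\langle a,W_wa\rangle.$$

By (4) we have $\langle a,W_wa\rangle\le Cd^2$, so the display yields $\|b\|\le Cd$. It also yields $-\langle a,W_wa\rangle\le Cd^2$.

Divide the bounds involving $W_w$ by $\|w\|\asymp d$. This shows that the three terms of $\Theta$, evaluated with $s$ in place of $v$, are $O(d)$. They are Lipschitz in $v$ on bounded sets, and $\|s-v\|\le Cd$. ∎

### 3.2 A Lyapunov function on the set of minima

The run thus follows a chain, up to errors that decay geometrically. Finite depth does not immediately bound its length, because each error may open the way to another link. We control this with a *continuous* function that decreases along links.

Call a set or function *tame* if it is globally subanalytic. Compact sets given locally by analytic inequalities are tame, and so are analytic functions restricted to them. We use four standard facts [vdD98, Ch. 3, 8], [vdDM96], [BM88, Thm. 6.4].

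- **(T1)** Sets and functions defined from tame ones by first-order formulas are tame.
- **(T2)** Given finitely many tame functions on a compact tame set, that set has a finite partition into connected tame *cells* on which the functions are continuous. The frontier $\bar\sigma\setminus\sigma$ of each cell is a union of cells of smaller dimension.
- **(T3)** A continuous tame function on a closed tame set has a continuous tame extension to $\mathbb R^n$.
- **(T4)** If $\phi,\psi\ge0$ are continuous and tame on a compact set, and $\phi$ vanishes wherever $\psi$ does, then $\phi\le C\psi^\alpha$ for some $C>0$ and $\alpha\in(0,1]$.

**Lemma 3.4.** *Let $L\le U$ be real-valued tame functions on a compact tame set, with $L$ upper semicontinuous and $U$ lower semicontinuous. Then $L\le V\le U$ for some continuous tame function $V$.*

*Proof.* Apply (T2) to $L$ and $U$. We define $V$ one cell at a time, in order of increasing dimension. Suppose that it is defined on a closed union of cells $G$, and extend it to $\tilde V$ by (T3). On the next cell $\sigma$, set

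$$V=\max\big(L,\min(\tilde V,U)\big).$$

This is continuous on $\sigma$ and lies between $L$ and $U$. As $z\in\sigma$ tends to a frontier point $y\in G$, semicontinuity gives

$$\limsup V(z)\le\max(L(y),V(y))=V(y),\qquad\liminf V(z)\ge\min(V(y),U(y))=V(y).$$

So $V$ is continuous on $G\cup\sigma$. ∎

**Proposition 3.5.** *Let $X\subset\mathbb R^n$ and $\mathcal L\subset X\times X$ be compact and tame, with $\mathcal L$ containing the diagonal. Call the off-diagonal pairs of $\mathcal L$ links, and suppose that chains have at most $K$ links. Let $\Lambda(z)\ge0$ be the largest Euclidean length of a chain that starts at $z$. For each $\bar z\in X$, there is a continuous tame function $V\ge0$ on $X$ with $V(\bar z)=\Lambda(\bar z)$ and*

$$\|z'-z\|\le V(z)-V(z')\qquad\text{for all }(z,z')\in\mathcal L.$$

*Proof.* Consider the tuples $(z_0,\dots,z_K)$ whose consecutive pairs lie in $\mathcal L$. They form a compact tame set. Every chain becomes such a tuple when we repeat its last point.

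Let $\ell(z,y)$ be the largest length of such a tuple from $z$ to $y$, or $-\infty$ if there is none. Then $\ell$ and $\Lambda(z)=\max_y\ell(z,y)$ are tame, bounded above and upper semicontinuous. A closed chain could be repeated indefinitely, so there is none, and $\ell(z,z)=0$. Concatenating chains gives

$$\ell(y',z)+\ell(z,y)\le\ell(y',y),\qquad\ell(y',z)+\Lambda(z)\le\Lambda(y'). \tag{5}$$

Call a function $V$ on a compact tame set $F\subset X$ *admissible* if it is continuous and tame, $V\ge\Lambda$ on $F$, and $V(z)-V(y)\ge\ell(z,y)$ on $F\times F$. The value $\Lambda(\bar z)$ is admissible on $\{\bar z\}$. It suffices to extend it admissibly to $X$.

Let $\operatorname{rk}(z)$ be the largest number of links in a chain that starts at $z$. By (T2), we can partition $X$ into cells on which $\operatorname{rk}$ is constant, with $\{\bar z\}$ among them. The rank drops along each link. Therefore

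$$\ell(z,y)=-\infty\quad\text{whenever }z\ne y\text{ lie in the same cell.} \tag{6}$$

We add the cells in order of increasing dimension, starting from $\{\bar z\}$. Suppose that $V$ is admissible on $F$, and let $\sigma$ be the next cell. On the compact set $F\cup\sigma$, define

$$L(z)=\max\Big(\Lambda(z),\ \max_{y\in F}\,[V(y)+\ell(z,y)]\Big),\qquad U(z)=\min\Big(\sup L,\ \min_{y'\in F}\,[V(y')-\ell(y',z)]\Big).$$

Both are real-valued and tame. The first is upper semicontinuous and the second is lower semicontinuous. Admissibility and (5) give $L\le U$. On $F$, the choice $y=y'=z$ gives $U\le V\le L$, so that $L=U=V$ there.

Lemma 3.4 now provides a continuous tame extension of $V$ between $L$ and $U$. These bounds secure $V\ge\Lambda$ and all the constraints between $\sigma$ and $F$. By (6), there are no constraints within $\sigma$. So the extension is admissible. ∎

*Proof of Theorem 3.1.* Fix $B$. Let $X$ be the intersection of $\mathcal S$ with a larger closed ball that contains all the projections $z,z'$ of Lemma 3.3. The triples $(z,u,z')$ with $z,z'\in X$ form a compact tame set, on which $\Theta$ is continuous and tame.

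Let $\mathcal L$ be the set of pairs $(z,z')$ for which $\Theta(z,u,z')=0$ for some $u$. It is compact and tame, and consists of the diagonal and the links within $X$. Let $V$ be given by Proposition 3.5. The function

$$\max\big(0,\ \|z'-z\|-V(z)+V(z')\big)$$

vanishes wherever $\Theta$ does. By (T4), it is at most $C\Theta^\alpha$. With Lemma 3.3, every accepted iteration near $\mathcal S$ satisfies

$$\|x_{k+1}-x_k\|\le V(z_k)-V(z_{k+1})+Cd_k^\alpha.$$

So does every rejected one, trivially. Sum from the index $k_0$ of Proposition 2.3. A run started near $\mathcal S$, followed up to its first iterate outside $B$, has length at most

$$V(z_{k_0})+Cf_0^{\alpha/3}. \tag{7}$$

For the first claim, let $B$ contain the run, and discard finitely many iterations.

For the second claim, let $B$ be centered at $\bar x$ and take $\bar z=\bar x$. Then $V(\bar x)=0$. As $x_0\to\bar x$, Proposition 2.3 gives $z_{k_0}\to\bar x$, so (7) tends to zero uniformly in $\Delta_0$. Hence the run stays in any prescribed neighborhood of $\bar x$. It converges, and its limit is in $\mathcal S$ by Proposition 2.3. ∎

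### 3.3 Generic sets of minima have finite depth

*Proof of Theorem 3.2.* Write $G=R+P$. Sard's theorem, applied through the constant term of $P$, shows that zero is a regular value for almost every $P$. In that case, (1) shows that a link $z\to z'=z+v$ gives vectors $\beta,\zeta\in\mathbb R^r$, with $\|\beta\|=1$, such that

$$\mathrm DG(z)v=0,\qquad\sum_i\beta_i\nabla^2G_i(z)v=\mathrm DG(z)^\top\zeta. \tag{8}$$

A chain with $m+1$ links either has $m+2$ distinct points, or contains a closed chain through at most $m+1$ distinct points. In either case we obtain $J\le m+2$ distinct points and $J'$ links with distinct starting points.

Impose $G=0$ at the points and (8) at the links. This makes $Jr+J'(r+n)$ equations. Apart from $P$, the unknowns range over a manifold of dimension $Jn+J'(2r-1)$. The number of unknowns minus the number of equations is

$$Jm-J'(m+1).$$

This is $-1$ for the open chain and $-J$ for a closed chain.

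Polynomials of degree $3J-1\le3m+5$ can have arbitrary 2-jets at $J$ distinct points. To see this, multiply a quadratic by cubes of affine functions that vanish at the other points but not at the chosen one. Since $v\ne0$ and $\beta\ne0$, the values, first derivatives and second derivatives of $P$ successively control the three groups of equations. So the system is a submersion with respect to $P$.

Its solutions therefore form a manifold of smaller dimension than the space of polynomials, and their projection to that space has measure zero. There are only finitely many such systems. ∎

## 4 Links can be followed

The geometric conditions above are not artifacts of the proof. A single construction provides all the converses in Table 1.

**Proposition 4.1.** *Let $\mathcal S\subset\mathbb R^n$ be a closed smooth submanifold of dimension $1\le m<n$, and let $d_k=e^{-k!}$. Take a bounded sequence $z_k\in\mathcal S$, unit normals $u_k$ at $z_k$ with $W_{u_k}\preceq0$, and vectors $v_k\in\ker W_{u_k}$ with $z_k+v_k\in\mathcal S$ and $\sup_k\|v_k\|<\bar\Delta$. Put $x_k=z_k+d_ku_k$, and choose any $y_k$ with $\|y_k-z_k-v_k\|\le d_{k+1}$.*

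*Then some $f$ satisfies A1 with minimizers $\mathcal S$ and has the following property. For all large $k$, the exact TR iteration at $x_k$ with radius $\bar\Delta$ moves to $y_k$ and keeps its radius.*

*Proof.* Let $\varphi$ be smooth, positive off $\mathcal S$, and equal to $\frac12\operatorname{dist}(\cdot,\mathcal S)^2$ on a neighborhood of $\mathcal S$. For large $k$ we have $\nabla\varphi(x_k)=d_ku_k$. The Hessian $H_k^0=\nabla^2\varphi(x_k)$ is the identity on $\mathrm N_{z_k}\mathcal S$, and equals $I-(I-d_kW_{u_k})^{-1}$ on $\mathrm T_{z_k}\mathcal S$. Hence

$$H_k^0\succeq0,\qquad H_k^0(v_k-d_ku_k)=-d_ku_k.$$

Set $s_k=y_k-x_k$, $H_k=H^0_k+d_{k+1}I$ and $g_k=-H_ks_k$. Then $e_k=g_k-d_ku_k$ is $O(d_{k+1})$. Let $\chi$ be a smooth bump that equals $1$ near the origin and is supported in the unit ball. For a large index $k_1$, define

$$f(x)=\varphi(x)+\sum_{k\ge k_1}\chi\Big(\frac{2(x-x_k)}{d_k}\Big)\Big(\langle e_k,x-x_k\rangle+\frac{d_{k+1}}2\|x-x_k\|^2\Big).$$

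The $k$th term is supported where the distance to $\mathcal S$ lies in $[d_k/2,3d_k/2]$, so the supports are disjoint. Its $\mathrm C^p$ norm is $O(d_{k+1}d_k^{-p})$, which is summable for each $p$. Thus $f$ is smooth. For $k_1$ large we have $f\ge\frac12\varphi$. So $f$ vanishes exactly on $\mathcal S$ and grows quadratically there, which gives A1.

At $x_k$, the gradient of $f$ is $g_k$ and its Hessian is $H_k\succ0$. The Newton step $s_k$ is interior, so it is the unique solution of (TRS). The predicted decrease $-\frac12\langle g_k,s_k\rangle$ and the actual decrease both equal $\frac12d_k^2+O(d_{k+1})$. Therefore $\rho_k\to1$. ∎

**Corollary 4.2.** *In each case below, some $f$ that satisfies A1 with minimizers $\mathcal S$, together with some $\bar\Delta$, has the stated behavior under exact TR.*

1. *If a link starts at $\bar x$, capture fails at $\bar x$.*
2. *If $\mathcal S$ has a bounded infinite chain that does not converge (for instance, a closed chain repeated forever), then a bounded run approaches $\mathcal S$ and does not converge.*
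3. *If $\mathcal S$ is not saddle-shaped at $\bar x$, then a non-terminating run converges superlinearly to $\bar x$.*

*Proof.* For the first claim, take $z_k=\bar x$ and let $y_k$ be the end point of the link. For the second, follow the chain and take $y_k=x_{k+1}$. For the third, some unit normal $u$ has $W_u\preceq0$. Take $z_k=\bar x$, $u_k=u$, $v_k=0$ and $y_k=x_{k+1}$. ∎

These functions are only smooth, and the runs are carefully tuned. Failure also occurs for a polynomial, from an open set of starting points.

**Proposition 4.3.** *Let $f(t,y)=\frac12h(t)y^2$ with $h(t)=1-t^2+t^4$. This function satisfies (PŁ) on all of $\mathbb R^2$ with $\mu=\frac34$. Let $\Delta_0=\bar\Delta=\Delta$ be sufficiently small. If $\frac\Delta3<|t_0|<\frac{2\Delta}3$ and $y_0\ne0$ is small enough, then exact TR accepts every step, and the run is bounded with exactly two accumulation points, at distance $\Delta$ from each other.*

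Rescaling the variables gives an example for any prescribed $\bar\Delta$.

*Proof.* We have $\|\nabla f\|^2\ge h^2y^2\ge\frac32f$. Now suppose that $\frac\Delta4\le|t|\le\frac{3\Delta}4$. For small $\Delta$ we have $h''<0$ and $|h'|\asymp\Delta$, and the sign of $h'$ is opposite to that of $t$. Let $y\neq0$ be small, with $\Delta$ fixed.

The Hessian has the negative diagonal entry $\frac12h''y^2$. So in (2) we have $\lambda>0$, and $s=(a,b)$ has norm $\Delta$. The linear system reads

$$(\tfrac12h''y^2+\lambda)a+h'yb=-\tfrac12h'y^2,\qquad(h+\lambda)b=-y(h+h'a).$$

The second equation gives $b=O(y)$, so $|a|=\Delta+O(y^2)$. The first then gives $\lambda=O(y^2)$. Eliminating $b$, we find

$$\Big(\tfrac12h''y^2+\lambda-\frac{h'^2y^2}{h+\lambda}\Big)a=h'y^2\Big(\frac h{h+\lambda}-\frac12\Big).$$

The factor on the left is a Schur complement of $H+\lambda I\succeq0$. So $a$ has the sign of $h'$, and the trial point is

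$$t^+=t-\operatorname{sign}(t)\Delta+O(y^2),\qquad y^+=-\frac{h'a}h\,y+O(y^3).$$

For $y$ small enough, this gives $|y^+/y|\asymp\Delta^2$, with absolute constants. Substituting, the predicted and actual decreases are both $\frac12hy^2(1+O(\Delta^2))$. So for small $\Delta$ the step is accepted, the radius is unchanged, and $0<|y^+|\le\frac12|y|$.

The errors $O(y_k^2)$ sum to $O(y_0^2)$. By induction, $|t_k|$ stays in $[\frac\Delta4,\frac{3\Delta}4]$. The even and odd iterates converge separately, and $|t_{k+1}-t_k|\to\Delta$. ∎

## 5 The loss of superlinear convergence

We now turn to the rate. In this section $\mathcal S$ need not be analytic.

**Theorem 5.1.** *Suppose that $\mathcal S$ is saddle-shaped at $\bar x$, and let $\theta$ be as in Theorem 2.1.*

1. *Nearly exact TR captures at $\bar x$, and runs started close to $\bar x$ satisfy $\|x_k-x_\infty\|=O(\theta^{k/2})$.*
2. *For each $\Delta_0\in(0,\bar\Delta]$, there is a neighborhood of $\bar x$ from which every exact run satisfies*

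$$\operatorname{dist}(x_k,\mathcal S)\ge\min\big(d_0,\ c\,\Delta_0^2\,16^{-k}\big)\qquad\text{for all }k.$$

*In particular, if $x_0\notin\mathcal S$, such an exact run never terminates and*

$$\frac1{16}\le\liminf_{k\to\infty}\|x_k-x_\infty\|^{1/k}\le\limsup_{k\to\infty}\|x_k-x_\infty\|^{1/k}\le\sqrt\theta.$$

The mechanism is as follows. Negative curvature of size $d$ makes the model promise a decrease of order $d\Delta^2$, whereas only $d^2$ is available. So no step is accepted until the radius has fallen to order $\sqrt d$, and the radius can only fall geometrically.

This part of the argument covers a large family of methods. The decrease condition below is the one used in [SSB85] to secure second-order criticality. Nearly exact solvers satisfy it by Lemma 2.2.

**Proposition 5.2.** *Consider any trust-region method with models (TRS), for which there are constants $\rho',\kappa',\gamma>0$ such that accepted steps have $\rho_k\ge\rho'$, and*

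$$\pi_k\ge\kappa'\eta_k\Delta_k^2,\qquad\Delta_{k+1}\ge\gamma\Delta_k\qquad\text{for all }k.$$

*Suppose that a non-terminating run converges to $\bar x\in\mathcal S$. Suppose also that $\nabla f(x_k)/\|\nabla f(x_k)\|$ has an accumulation point $\bar u$ with $\lambda_{\max}(W_{\bar u})>0$. This is automatic if $\mathcal S$ is saddle-shaped at $\bar x$. Then $\limsup_k d_k^{1/k}\ge\gamma^2$.*

*Proof.* By Lemma 1.3, the normalized gradients and the vectors $u_k$ have the same accumulation points, and these are unit normals at $\bar x$. Each point of the run is eventually left by an accepted step. So $u_k\to\bar u$ along a subsequence of accepted iterations.

Along that subsequence, Lemma 1.3 gives $\eta_k\ge cd_k$. Therefore

$$c\,d_k\Delta_k^2\le\rho'\pi_k\le f_k\le Cd_k^2,$$

and $d_k\ge c\Delta_k^2\ge c\Delta_0^2\gamma^{2k}$. ∎

To get a bound at every iteration, and to exclude termination, we locate the exact trial point.

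**Lemma 5.3.** *Fix $c_0>0$. There are $\Omega,\delta>0$ such that, near $\mathcal S$, an exact step with $\Omega d\le\Delta\le\delta$ satisfies*

$$x+s=z+a+O(d\Delta),\qquad\operatorname{dist}(x+s,\mathcal S)\le C\Delta^2.$$

*If moreover $\lambda_{\max}(W_u)\ge c_0$, then $\langle a,W_ua\rangle\ge c\Delta^2$ and $\operatorname{dist}(x+s,\mathcal S)\ge c\Delta^2$.*

*Proof.* By Lemma 1.3, the normal part of the linear system in (2) is

$$\big(A+\lambda I+O(d)\big)b=-A\xi+O(d^2+d\|a\|). \tag{9}$$

Hence $\|b\|\le Cd$. The tangent part then becomes

$$(\lambda I-W_w)a=O(d^2). \tag{10}$$

If $\lambda>0$, then $\|s\|=\Delta$. For large $\Omega$ this forces $\|a\|\ge\Delta/2$, and (10) gives $\lambda\le Cd$. So $\lambda\le Cd$ in all cases, and (9) gives $\xi+b=O(d\Delta)$. This is the first claim. It implies

$$\operatorname{dist}(x+s,\mathcal S)=\tfrac12\|\mathrm{II}(a,a)\|+O(d\Delta+\Delta^3), \tag{11}$$

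which proves the upper bound.

Now suppose that $\lambda_{\max}(W_u)\ge c_0$. Then $\lambda\ge\eta\ge\frac12c_0\|w\|>0$. Take the inner product of (10) with $a$ and divide by $\|w\|$ to get

$$\|\mathrm{II}(a,a)\|\ge\langle a,W_ua\rangle\ge\tfrac18c_0\Delta^2-Cd\Delta.$$

The constants in the error terms do not depend on $\Omega$ or $\delta$. We conclude with (11), taking $\Omega$ large and $\delta$ small. ∎

*Proof of Theorem 5.1.* By compactness and continuity, we can choose a ball $B$ around $\bar x$ and $c_0>0$ such that $\lambda_{\max}(W_u)\ge c_0$ for all $x$ near $\mathcal S$. Then $\eta\ge cd$. By Lemma 2.2, every accepted step satisfies

$$\|s_k\|\le\Delta_k\le C\sqrt{d_k}. \tag{12}$$

With Proposition 2.3, the length of the run up to its exit from $B$ is at most $Cf_0^{1/6}$. This proves capture. Summing (12) over the tail of the run gives the rate $\theta^{k/2}$.

For the second claim, apply Proposition 2.3 with the constant $\Omega$ of Lemma 5.3. For $x_0$ close enough to $\bar x$, we have $k_0=0$, so $\Delta_j\ge\Omega d_j$ for all $j$. By (12), accepted steps also have $\Delta_j\le\delta$. Lemma 5.3 therefore gives

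$$d_{j+1}\ge c\Delta_j^2\ge c\Delta_0^2\,16^{-j}$$

after each accepted step $j$. Rejected steps leave the distance unchanged. ∎

### 5.1 Convex hypersurfaces

A hypersurface with invertible shape operator is either saddle-shaped or locally strictly convex. In the second case, both rates occur.

Let $\nu$ be a local unit normal field with $W_\nu\prec0$. At points of $\mathcal S$, put $h=\langle\nu,\nabla^2f\,\nu\rangle$. Let $e$ be the tangent vector with $\langle e,a\rangle=\mathrm D^3f[\nu,\nu,a]$ for all tangent $a$. Define

$$\tau=\mathrm D^3f[\nu,\nu,\nu]+\frac3{4h}\langle e,W_\nu^{-1}e\rangle.$$

**Proposition 5.4.** *Let $r=1$ and $W_\nu\prec0$ at $\bar x$. Consider a non-terminating exact run that converges to $\bar x$. If $\tau(\bar x)>0$, it converges quadratically. If $\tau(\bar x)<0$, then $\limsup_k d_k^{1/k}\ge\frac1{16}$.*

*Proof.* Write $x=z+t\nu$. By Proposition 2.3, for any fixed $\Omega$ we have $\Delta_k\ge\Omega d_k$ for all large $k$.

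Suppose first that $t>0$. Then $H_{\mathrm{TT}}\succeq ctI$ and the mixed block of $H$ is $O(t)$, so $H\succ0$. The tangent part of $g$ is $\frac12t^2e+O(t^3)$, and the mixed block is $te+O(t^2)$. Solving $Hs=-g$ gives

$$s=t(a_0-\nu)+O(t^2),\qquad a_0=-\frac1{2h}W_\nu^{-1}e.$$

This step is feasible, so it solves (TRS). It is accepted by Lemma 2.2. Moreover, $\nabla f(x+s)=\frac12\mathrm D^3f(z)[s,s,\cdot]+O(t^3)$, and

$$\mathrm D^3f[a_0-\nu,a_0-\nu,\nu]=\mathrm D^3f[\nu,\nu,\nu]-2\langle e,a_0\rangle-h\langle a_0,W_\nu a_0\rangle=\tau.$$

So the new signed distance is $t^+=\frac\tau{2h}t^2+O(t^3)$.

Suppose now that $t<0$. Then $u=-\nu$ and $W_u\succ0$, so an accepted step satisfies (12). By Lemma 5.3, it lands at

$$t^+=\tfrac12\langle a,W_ua\rangle+O(d\Delta+\Delta^3)>0,$$

provided $\Omega$ and $k$ are large.

If $\tau(\bar x)>0$, the run thus reaches the side $t>0$ and takes only Newton steps afterwards. Then $d_{k+1}\asymp d_k^2$ and $\|x_k-\bar x\|\asymp d_k$. If $\tau(\bar x)<0$, it visits the side $t<0$ infinitely often, and Proposition 5.2 applies with $\gamma=\frac14$. ∎

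For example, $(\|x\|^2-1)^2$ has $\tau=24$, and exact TR converges quadratically. The function $(\|x\|^2-1)^2/(\|x\|^2+1)^2$ has the same minimizers but $\tau=-6$, and superlinear convergence is lost.

**Remark 5.5 (Tying the radius to the gradient).** The estimates also indicate a repair that keeps the exact solver. In the spirit of [FY01], solve (TRS) with the radius $\min(\Delta_k,\|\nabla f(x_k)\|^\omega)$, where $\frac34<\omega<1$. Fix $\Delta_0$ and start close enough to $\bar x\in\mathcal S$. This radius then lies between $\Omega d_k$ and $d_k^{3/4}$. By Lemmas 2.2 and 5.3, every step is accepted, has length $O(d_k^\omega)$, and gives $d_{k+1}\le Cd_k^{2\omega}$. So the run stays close to $\bar x$ and converges superlinearly, whatever the shape of $\mathcal S$.

## 6 Conclusions and perspectives

The Morse–Bott property describes the Hessian on the set of minima, and this suffices to analyze methods that take short steps. Exact trust regions also react to the curvature of that set. Its links determine where the iterates can travel (Sections 3 and 4), and its shape operators determine whether superlinear convergence is possible (Section 5).

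Several questions remain open.

- Theorem 3.1 and Corollary 4.2 leave undecided the analytic sets of infinite depth whose bounded chains all converge.
- Theorem 3.1 gives finite length but no rate for the iterates. Theorem 5.1 provides one at saddle-shaped points.
- At points that are not saddle-shaped, we determined the rate for a given $f$ only in the setting of Proposition 5.4. Higher codimension requires following the direction of the gradient in the normal space.
- We worked in $\mathbb R^n$. On a Riemannian manifold, the definition of a link would have to involve the retraction.

## References

[ALMT14] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.

[AMA05] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

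[AT19] M. Aschenbrenner, A. Thamrongthanyalak. Whitney's extension problem in o-minimal structures. *Rev. Mat. Iberoam.* 35, 2019.

[BM88] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[CGT00] A. Conn, N. Gould, Ph. Toint. *Trust-Region Methods*. SIAM, 2000.

[F06] J. Fan. Convergence rate of the trust region method for nonlinear equations under local error bound condition. *Comput. Optim. Appl.* 34, 2006.

[FY01] J. Fan, Y. Yuan. A new trust region algorithm with trust region radius converging to zero. *Proc. 5th Int. Conf. on Optimization: Techniques and Applications*, 2001.

[LZB22] C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59, 2022.

[MS83] J. Moré, D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.* 4, 1983.

[N65] L. Nachbin. *Topology and Order*. Van Nostrand, 1965.

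[NP06] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

[NR13] D. Noll, A. Rondepierre. Convergence of linesearch and trust-region methods using the Kurdyka–Łojasiewicz inequality. In *Computational and Analytical Mathematics*, Springer, 2013.

[NW06] J. Nocedal, S. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

[RB23a] Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for C² functions. arXiv:2303.00096.

[RB23b] Q. Rebjock, N. Boumal. Fast convergence of trust-regions for non-isolated minima via analysis of CG on indefinite matrices. arXiv:2311.07404.

[SSB85] G. Shultz, R. Schnabel, R. Byrd. A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties. *SIAM J. Numer. Anal.* 22, 1985.

[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

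[vdDM96] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[W23] S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: discrete time analysis. *J. Nonlinear Sci.* 33, 2023.

[YZS19] M.-C. Yue, Z. Zhou, A. M.-C. So. On the quadratic convergence of the cubic regularization method under a local error bound condition. *SIAM J. Optim.* 29, 2019.

[Z23] Z. Zeng. A Newton's iteration converges quadratically to nonisolated solutions too. *Math. Comp.* 92, 2023.

[ZLOM26] H. Zeng, Y. Liu, W. Ouyang, A. Milzarek. A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection. arXiv:2601.01575.
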